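\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{thm}{Theorem}
\newtheorem{lm}{Lemma}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{deff}{Definition}[section]
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\M}{\mathcal M}
\newcommand{\Q}{\mathcal Q}
\newcommand{\V}{\mathcal V}
\newcommand{\Sc}{\mathcal S}
\newcommand{\Ent}{\mathrm{Ent}}
\newcommand{\KL}{\mathrm{KL}}
\newcommand{\Cov}{\mathrm{Cov}}
\newcommand{\U}{\mathrm U}
\newcommand{\eps}{\varepsilon}
\newcommand{\cx}{\le_{\mathrm{cx}}}
\DeclareMathOperator{\tr}{tr}

\title{A Dichotomy Theorem for Variational Bayes on Manifolds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

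\begin{abstract}
Variational Bayes (VB) can be run on almost any manifold of distributions, but it is known to reach the optimum only for a short list of families. This paper determines when the optimum can be found, for an arbitrary family and strongly log-concave posteriors. Consider $n$ blocks of parameters, each approximated by a member of a fixed family. If the VB optimum is unique for every $n$ and every posterior in a range of curvatures, then on any interior range a natural gradient method converges linearly, from any starting point, at a rate independent of $n$. Under a moment condition it uses polynomially many gradient evaluations. If uniqueness fails once, then on any slightly larger range every algorithm needs $e^{\Omega(n)}$ evaluations. A family is tractable at all curvatures exactly when it satisfies an internal Brunn--Minkowski inequality, so displacement convexity, suitably relaxed, is necessary as well as sufficient. For manifolds of Gaussians this condition is equivalent to a pointwise curvature inequality and to the absence of spurious local optima. We use it to classify sparse precision, Toeplitz and factor families.

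\medskip
\noindent\textbf{Keywords.} Variational Bayes, natural gradient, Riemannian manifold, query complexity, convex order.
\end{abstract}

\section{Introduction}
Variational Bayes (VB) replaces a posterior distribution by the closest member of a chosen family. Families are often defined by constraints, such as a sparse precision matrix or a factor covariance, and then form curved manifolds. Tran, Nguyen and Nguyen (2019) developed a natural gradient algorithm with momentum for a general manifold of this kind, and stressed that sensitivity to initialization is a central difficulty of VB. Their analysis concerns approximate stationary points, unless the objective is assumed to be strongly retraction-convex.

This leaves a basic question. \emph{On which manifolds can the VB optimum be found?} The question is open even for strongly log-concave posteriors, where any difficulty comes from the family itself. Existing guarantees treat families that are convex in suitable coordinates. When no such coordinates are known, they do not say whether a better parameterization or a better algorithm could exist.

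We answer the question in three steps.
\begin{itemize}
\item We prove that, for every variational family, the uniqueness threshold is the computational threshold (Theorems \ref{thm:upper} and \ref{thm:lower}). Uniqueness of the optimum in all products of the family is a purely qualitative property. It nevertheless forces dimension-free quadratic growth and linear convergence. Its failure forces exponential query complexity.
\item We characterize the families that are tractable at every condition number $\kappa$ (Theorem \ref{thm:BM}). They are those that contain, between any two members, an interpolant that is no more spread out, and has no less entropy, than linear interpolation allows. On all of them a single algorithm converges in $O(\kappa^3\log(1/\eps))$ steps.
\item For manifolds of Gaussians we reduce this condition to an inequality for the second fundamental form (Theorem \ref{thm:gauss}), and we decide it for several standard covariance structures (Proposition \ref{prop:ex}).
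\end{itemize}

Section \ref{sec:setup} fixes the setting and reviews earlier work. Section \ref{sec:alg} describes the algorithm, and Section \ref{sec:conv} states the general theorems. Section \ref{sec:app} treats Gaussian families and Section \ref{sec:concl} concludes. The proofs are in the Appendix.

\section{VB over a general family}\label{sec:setup}
Let the posterior on $\R^D$ be $p(\theta|y)\propto e^{-V(\theta)}$. VB minimizes the negative evidence lower bound
\[
F_V(q)=\E_qV-\Ent(q),\qquad \Ent(q)=-\int q\log q,
\]
which equals $\KL(q\|p(\cdot|y))$ up to a constant. For real $a\le b$, let $\V_D[a,b]$ be the set of functions $V$ such that $V-\frac a2|\cdot|^2$ and $\frac b2|\cdot|^2-V$ are convex. These are the $C^1$ functions with Lipschitz gradient and $aI\preceq\nabla^2V\preceq bI$ almost everywhere. Let $\V_D$ be the union of the sets $\V_D[\alpha,\beta]$ over $0<\alpha\le\beta<\infty$. We omit $D$ when it is clear, and write $\kappa=\beta/\alpha$.

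We write $v(q)=\tr\Cov(q)$ and denote the quadratic Wasserstein distance by $W_2$. The convex order $q\cx q'$ means that $\E_qf\le\E_{q'}f$ for all convex $f$.

A \emph{variational family} is a nonempty set $\Q$ of densities on $\R^d$, with finite second moments and finite entropies, that satisfies
\begin{itemize}
\item[(A)] For each $c$, the set $\{q\in\Q:\E_q|\theta|^2\le c,\ \Ent(q)\ge-c\}$ is weakly closed.
\end{itemize}
This ensures that optima exist. No convexity or smoothness of $\Q$ is assumed. For Monte Carlo estimation only, we also use
\begin{itemize}
\item[(B)] There is $K$ such that $\E_q|\theta-\E_q\theta|^4\le Kv(q)^2$ for all $q\in\Q$.
\end{itemize}
Condition (B) holds whenever the members of $\Q$ are log-concave. Every closed set of parameters $(\mu,\Sigma)\in\R^d\times\mathbb S^d_{++}$ gives a Gaussian family that satisfies (A) and (B).

To speak of complexity we need a growing dimension. Let $\theta=(\theta_1,\dots,\theta_n)$ have $n$ blocks of size $d$, and let
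\[
\Q^n=\{q_1\otimes\cdots\otimes q_n:\ q_i\in\Q\}.
\]
The potential $V\in\V_{dn}$ may couple the blocks in any way. We write $F_V^*=\min_{\Q^n}F_V$, and $q_V$ for the minimizer when it is unique. The case $n=1$ is ordinary VB over $\Q$.

An algorithm knows $\Q$, $n$ and the curvature bounds. It learns about $V$ through \emph{queries}, each of which returns $V(\theta)$ and $\nabla V(\theta)$ at a chosen point. It outputs $\hat q\in\Q^n$, and its \emph{error} is $\E F_V(\hat q)-F_V^*$.

\subsection*{Related work}
Global guarantees for VB with log-concave posteriors rest on convexity. Challis and Barber (2013) and Domke (2020) use convexity in the mean and a covariance factor. Lambert et al.\ (2022) and Diao et al.\ (2023) use the displacement convexity of McCann (1997). The same tool underlies results for mean-field and polyhedral families (Jiang, Chewi and Pooladian, 2023; Arnese and Lacker, 2024). Sheng et al.\ (2025) obtain uniqueness for star-structured families, and Lai and Chen (2026) prove global rates for the natural gradient on the full Gaussian family. Natural gradient methods on general manifolds are developed further by Draca, Matsubara and Tran (2026).

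On the negative side, Ko et al.\ (2024) exhibit a structured parameterization with a non-convex objective. Park, Jang and Chen (2026) prove a $\kappa^{1-o(1)}$ query lower bound for the full Gaussian family. We know of no earlier necessary and sufficient condition on a general family, and of no dichotomy of the kind proved here. Its form resembles the theorems of Weitz (2006) and Sly (2010) for the hard-core model, although the proofs are unrelated.

Several ingredients are borrowed. Deducing convexity from uniqueness is the theme of the theory of Chebyshev sets (Asplund, 1969), and Lemma \ref{lm:convexlike} is an argument of that type. Lemma \ref{lm:zol} is due to Bo\l botowski and Bouchitt\'e (2025); we include a short proof by Ilmanen's insertion argument (see Bernard, 2010). Hiding a perturbation from all queries goes back to Nemirovski and Yudin (1983), and is also used by Park, Jang and Chen. The step (d)$\Rightarrow$(a) in Theorem \ref{thm:gauss} is the two-component case of a comparison studied by Jourdain and Pag\`es (2024). Our proof of it uses the basis of Fuchs and Caves (1995), and we claim no novelty for that step.

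\section{Natural gradient with momentum and projection}\label{sec:alg}
As in Tran, Nguyen and Nguyen (2019), we take the natural gradient in a larger, ambient family and then return to the constrained one.

\subsection{The ambient natural gradient}
There are two choices for the linear space $\Sc$ of ambient potentials.

\smallskip
\noindent\emph{Separable version, for any $\Q$.} The space $\Sc$ consists of the functions $\sum_iQ_i(\theta_i)$. For $q\in\Q^n$ put $P_qV=\sum_i\E_q[V\,|\,\theta_i]$. A coupling of two members of $\Q^n$ is \emph{admissible} if it is a product of couplings of the blocks.

\smallskip
\noindent\emph{Quadratic version, for Gaussian $\Q$.} The space $\Sc$ consists of the quadratic functions. For $q=N(\mu,\Sigma)$ put
\[
P_qV(\theta)=b^\top(\theta-\mu)+\tfrac12(\theta-\mu)^\top H(\theta-\mu),\qquad b=\E_q\nabla V,\quad H=\E_q\nabla^2V.
\]
A coupling is \emph{admissible} if it is jointly Gaussian.

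\smallskip
All results below hold for both versions. Up to constants, $P_q$ is the $L^2(q)$ projection onto $\Sc$, and $P_qV+\log q$ is the natural gradient of $F_V$ in the ambient family. Put $\Sc[a,b]=\Sc\cap\V[a,b]$ and define the seminorm
\[
\|U\|_q=\|\nabla P_qU\|_{L^2(q)} .
\]

\begin{lm}\label{lm:proj}
Let $q,q'\in\Q^n$ and $U\in\V[a,b]$. Then $P_qU\in\Sc[a,b]$, and every admissible coupling $(X,X')$ of $q$ and $q'$ satisfies
\begin{equation}\label{eq:inner}
|\E\langle\nabla U(X),X'-X\rangle|\le\|U\|_q\,(\E|X'-X|^2)^{1/2}.
\end{equation}
If $U\in\V[-L,L]$ and $w=W_2(q,q')$, then
\begin{equation}\label{eq:taylor}
|\E_{q'}U-\E_qU|\le\|U\|_q\,w+\tfrac L2w^2,\qquad \big|\|U\|_{q'}-\|U\|_q\big|\le Lw .
\end{equation}
\end{lm}

\begin{lm}\label{lm:MC}
Assume {\rm(B)}, and let $V\in\V_{dn}[\alpha,\beta]$, $q\in\Q^n$ and $\delta\in(0,1)$. With $O(n^2\delta^{-d-1})$ queries one can produce $\widehat P\in\Sc[\alpha,\beta]$ such that
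\begin{equation}\label{eq:acc}
\E\|V-\widehat P\|_q^2\le\delta\beta^2v(q).
\end{equation}
The implied constant depends on $d$ and $K$. In the quadratic version, $1+\lceil(dn+3)/\delta\rceil$ queries suffice.
\end{lm}

\subsection{The algorithm}
\noindent\textbf{Algorithm 1.} The inputs are a learning rate $\eta\in(0,1]$, an accuracy $\delta\ge0$ and any $Q_0\in\Sc[\alpha,\beta]$. For $t=0,1,\dots$:
\begin{enumerate}
\item \emph{Projection.} Let $q_t$ minimize $F_{Q_t}$ over $\Q^n$.
\item \emph{Gradient.} Compute $\widehat P_t\in\Sc[\alpha,\beta]$ that satisfies \eqref{eq:acc} at $q=q_t$, conditionally on the past.
\item \emph{Momentum.} Set $Q_{t+1}=(1-\eta)Q_t+\eta\widehat P_t$.
\end{enumerate}

The projection takes the place of a retraction. It splits into $n$ problems in dimension $d$ and makes no queries. No vector transport is needed, because the moving average lives in the fixed space $\Sc$. The value $\delta=0$ corresponds to exact expectations.

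When $\Q^n$ is the whole ambient family, this is the natural gradient iteration of Salimans and Knowles (2013) and Khan and Lin (2017). Keeping the unprojected average is the device of dual averaging (Nesterov, 2009).

\section{Convergence analysis}\label{sec:conv}
\begin{deff}
The family $\Q$ has property $\U(\alpha,\beta)$ if, for every $n\ge1$ and every $V\in\V_{dn}[\alpha,\beta]$, the function $F_V$ has exactly one global minimizer in $\Q^n$.
\end{deff}
This property says nothing explicit about local minima, about the size of any gap, or about uniformity in $n$. The first theorem recovers all three.

\begin{thm}\label{thm:upper}
Let $0<\gamma<\alpha\le\beta$, and suppose that $\Q$ has property $\U(\alpha-\gamma,\beta+\gamma)$. Put
\[
\nu=\gamma/4,\qquad \nu'=\beta e^{-8\beta/\gamma},\qquad \omega=\nu^2\nu'/(5\beta^3).
\]
The following hold for every $n$ and every $V\in\V_{dn}[\alpha,\beta]$.
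\begin{itemize}
\item[(i)] For all $q\in\Q^n$, we have $F_V(q)-F_V^*\ge\frac\nu2W_2^2(q,q_V)$.
\item[(ii)] For all $Q\in\Sc[\alpha,\beta]$, we have $F_V(q_Q)-F_V^*\le\frac1{2\nu'}\|V-Q\|_{q_Q}^2$.
\item[(iii)] With $\eta=\nu/\beta$ and $\delta\le\omega\nu/(10\beta)$, Algorithm 1 satisfies
\[
\E F_V(q_T)-F_V^*\le\frac5{8\nu'}\|V-Q_0\|_{q_0}^2\Big(1-\frac\omega2\Big)^T+\frac{5\beta\delta}{\omega}\,v(q_V).
\]
\item[(iv)] If {\rm(B)} holds and $|\nabla V(0)|\le R\sqrt n$, then error $\eps\in(0,\frac12)$ is reached with
\[
O\big(n^2(n/\eps)^{d+1}\log(n/\eps)\big)
\]
queries. For Gaussian $\Q$, $O(n^2\eps^{-1}\log(n/\eps))$ queries suffice. The implied constants depend only on $\Q,\alpha,\beta,\gamma$ and $R$.
\end{itemize}
\end{thm}
The constants in (i)--(iii) depend neither on the family nor on the dimension. Part (ii) bounds the distance to the \emph{global} optimal value by a quantity that can be estimated at the current iterate.

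\begin{thm}\label{thm:lower}
Let $0<\gamma<\alpha\le\beta$, and suppose that $\U(\alpha,\beta)$ fails. There are $c,R>0$ such that the following holds for all large $n$. Every randomized algorithm that makes at most $e^{cn}$ queries has error at least $cn$ on some $V\in\V_{dn}[\alpha-\gamma,\beta+\gamma]$ with $|\nabla V(0)|\le R\sqrt n$. This remains true if each query reveals the germ of $V$ at the query point.
\end{thm}

If $\Q$ is closed under dilations, then $\U(\alpha,\beta)$ depends only on $\beta/\alpha$. Rescaling in the two theorems gives a sharp threshold.

\begin{cor}
Let $\Q$ satisfy {\rm(B)} and be closed under dilations. Put
\[
\kappa_c(\Q)=\sup\big(\{1\}\cup\{\kappa:\U(1,\kappa)\text{ holds}\}\big).
\]
The query complexity of VB over $\Q^n$ on $\V_{dn}[1,\kappa]$ is polynomial in $n$ if $\kappa<\kappa_c(\Q)$, and exponential in $n$ if $\kappa>\kappa_c(\Q)$, in the sense of Theorems \ref{thm:upper}{\rm(iv)} and \ref{thm:lower}.
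\end{cor}

We next identify the families that never become hard.

\begin{deff}\label{def:BM}
We call $\Q$ a \emph{Brunn--Minkowski (BM) family} if, for all $q_0,q_1\in\Q$ and $s\in(0,1)$, there are a coupling $(X_0,X_1)$ of $q_0,q_1$ and a member $q_s\in\Q$ such that
\[
q_s\cx\mathrm{Law}\big((1-s)X_0+sX_1\big),\qquad \Ent(q_s)\ge(1-s)\Ent(q_0)+s\,\Ent(q_1).
\]
\end{deff}
Every displacement convex family is BM, by McCann's inequality. So is every convex location-scale family with triangular scale matrices of positive diagonal. The definition is weaker than displacement convexity in two ways: the coupling is arbitrary, and the interpolant may be contracted in convex order.

\begin{thm}\label{thm:BM}
A family $\Q$ has property $\U(\alpha,\beta)$ for all $0<\alpha\le\beta$ if and only if it is BM. In that case, conclusions {\rm(i)--(iv)} of Theorem \ref{thm:upper} hold for all $\alpha,\beta$ with $\nu=\nu'=\alpha$, and hence with $\omega=1/(5\kappa^3)$.
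\end{thm}
Under (B), a family is therefore either BM and polynomially tractable at every curvature, or exponentially hard at some fixed curvature.

\begin{rmk}
Products cannot be dropped from the definition of $\U$. Let $\Q$ consist of the mixtures $(1-w)N(-1,1)+wN(1,1)$ with $w\in[0,1]$. For $n=1$ the objective is strictly convex in $w$, so the optimum is always unique. But $\Q$ is not BM. A midpoint of $N(-1,1)$ and $N(1,1)$ must have mean $0$ and variance at most $1$, whereas the only centred member has variance $2$.
\end{rmk}

\section{Applications}\label{sec:app}
\subsection{Manifold Gaussian VB}
For Gaussian families, products are not needed, and the BM property can be checked locally. We identify $\lambda=(\mu,\Sigma)$ with $q_\lambda=N(\mu,\Sigma)$.

\begin{thm}\label{thm:gauss}
For a nonempty closed set $\M\subset\R^d\times\mathbb S^d_{++}$, the following are equivalent.
\begin{itemize}
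\item[(a)] $\M$ is a BM family.
\item[(b)] For every $V\in\V_d$, the function $F_V$ has a unique global minimizer in $\M$.
\item[(c)] For every $V\in\V_d$, every local minimizer of $F_V$ in $\M$ is global.
\item[(d)] For all $\lambda_0,\lambda_1\in\M$ and $s\in(0,1)$ there is $\lambda_s\in\M$ with $\mu_s=(1-s)\mu_0+s\mu_1$,
\[
\det\Sigma_s\ge(\det\Sigma_0)^{1-s}(\det\Sigma_1)^s,\qquad
|\Sigma_s^{1/2}u|\le(1-s)|\Sigma_0^{1/2}u|+s|\Sigma_1^{1/2}u|\quad\forall u\in\R^d .
\]
\end{itemize}
If $\M$ is also a connected smooth embedded submanifold without boundary, these are equivalent to each of the following.
\begin{itemize}
\item[(e)] Take any point of $\M$ and move it to $(0,I)$ by an affine change of variables. Let $b\in\R^d$ and $H\succ0$ satisfy
\begin{equation}\label{eq:normal}
2b^\top a+\tr\big((H-I)A\big)=0\quad\text{for all }(a,A)\in T_{(0,I)}\M .
\end{equation}
Let $H$ have eigenvalues $h_i$ and orthonormal eigenvectors $u_i$. Then every smooth curve in $\M$ through $(0,I)$ satisfies, at that point,
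\begin{equation}\label{eq:curv}
2b^\top\ddot\mu+\tr\big((H-I)\ddot\Sigma\big)+\sum_{i,j}\Big(1-\frac{h_ih_j}{h_i+h_j}\Big)(u_i^\top\dot\Sigma u_j)^2\ge0 .
\end{equation}
\item[(f)] For every $V\in\V_d$, the natural gradient flow of $F_V$ on $\M$ converges to a global minimizer from every initial point.
\end{itemize}
\end{thm}

Condition (d) explains the name. The Minkowski combination of two covariance ellipsoids must contain an ellipsoid of the family that has the volume promised by the Brunn--Minkowski inequality. By \eqref{eq:normal}, only the normal part of the acceleration enters \eqref{eq:curv}, so (e) is a bound on the second fundamental form.

The flow in (f) is the continuous-time form of the Manifold VB algorithm of Tran, Nguyen and Nguyen (2019). The theorem therefore says exactly on which Gaussian manifolds that flow is insensitive to initialization.

\begin{rmk}
Under (f) the flow contracts $\M$ to a point. A family diffeomorphic to a product with a Stiefel or Grassmann factor of positive dimension is therefore never BM. On the other hand, with free means, every closed set of covariances that is geodesically convex in the affine-invariant metric is BM. Indeed, in coordinates where $\Sigma_0=I$ and $\Sigma_1=S^2$ is diagonal, the geodesic satisfies $S^{2s}\preceq((1-s)I+sS)^2$, and $\log\det$ is affine along it.
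\end{rmk}

\subsection{Structured covariance matrices}
We now apply the criterion to structures used in practice, including the sparse precision matrices of Tan and Nott (2018) and the factor covariances of Ong, Nott and Smith (2018). In parts (i)--(iii) the mean is unconstrained.

\begin{prop}\label{prop:ex}
\mbox{}
\begin{itemize}
\item[(i)] Let $G$ be a graph on $\{1,\dots,d\}$. The family with $(\Sigma^{-1})_{ij}=0$ for all non-edges $ij$ is BM if and only if $G$ has no induced path or cycle on four vertices.
\item[(ii)] For $d\le4$, every family defined by homogeneous linear constraints on $\Sigma$ is BM. For $d\ge5$, the family of Toeplitz covariances has $1<\kappa_c<\infty$.
\item[(iii)] For $1\le p\le d-2$, the factor family $\Sigma=BB^\top+\Delta\succ0$, with $B\in\R^{d\times p}$ and $\Delta\succeq0$ diagonal, has $\kappa_c=1$.
\item[(iv)] Every semialgebraic Gaussian BM family that contains all the laws $N(0,I+aa^\top)$, $a\in\R^d$, has dimension at least $d(d+1)/2$.
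\end{itemize}
\end{prop}

Thus infinite, finite and trivial thresholds all occur. The obstruction in (i) is related to the multimodal likelihood found by Drton and Richardson (2004). The obstruction in (ii) cannot be seen with Gaussian posteriors, for which $F_V$ is strictly convex in $(\mu,\Sigma)$. Part (iv) shows that the local optima of factor families cannot be removed by any enlargement with fewer parameters than a full covariance matrix.

\section{Conclusion}\label{sec:concl}
For strongly log-concave posteriors, the tractability of a variational family is decided by uniqueness of the optimum in its products. Tractability at all curvatures is decided by the Brunn--Minkowski property, which for Gaussian manifolds is a local condition.

The results have limits. They count queries, and treat the projection onto one block as available. They say nothing at the threshold itself. Outside the BM case the rate is independent of dimension, but our bound is exponentially small in $\beta/\gamma$. For particular BM families, such as the full Gaussian family, specialized analyses give smaller powers of $\kappa$. It would be interesting to find the corresponding theory for geodesically log-concave posteriors on the positive definite cone, which is the natural setting for Wishart VB.

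\appendix
\section*{Appendix}
\setcounter{section}{1}\setcounter{equation}{0}\setcounter{lm}{0}
We use the following standard facts. On sets of bounded second moment, $\Ent$ is bounded above and weakly upper semicontinuous. For $V\in\V_D$, the function $F_V$ is weakly lower semicontinuous. On its sublevel sets the second moment is bounded above and the entropy is bounded below. Condition (A) passes from $\Q$ to $\Q^n$, so the sublevel sets of $F_V$ in $\Q^n$ are weakly compact.

\begin{proof}[Proof of Lemma \ref{lm:proj}]
Averaging preserves the curvature bounds, so $P_qU\in\Sc[a,b]$.

In the separable version, let $\mathcal E$ be the space of square-integrable random vectors whose $i$th block is a function of $(X_i,X_i')$. In the quadratic version, let $\mathcal E$ be the space of affine functions of $(X,X')$. In both cases the orthogonal projection of $\nabla U(X)$ onto $\mathcal E$ is $\nabla P_qU(X)$. In the first case this follows from independence of the blocks. In the second it follows from Stein's identity, since $X'$ is an affine function of $X$ plus independent centred noise. Likewise $\nabla U(X')$ projects to $\nabla P_{q'}U(X')$.

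As $X'-X\in\mathcal E$, we obtain \eqref{eq:inner}. In both versions some $W_2$-optimal coupling is admissible. For that coupling, Taylor's inequality and \eqref{eq:inner} give the first bound in \eqref{eq:taylor}. The second holds because projections are contractions and $\nabla U$ is $L$-Lipschitz.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lm:MC}]
It suffices to find a vector field $\hat g$ with $\E\|\hat g-\nabla P_qV\|^2_{L^2(q)}\le\delta\beta^2v(q)$. Indeed, the gradients of the members of $\Sc[\alpha,\beta]$ form a convex subset of $L^2(q)$. It is closed by the Arzel\`a--Ascoli theorem, and it contains $\nabla P_qV$. Projecting $\hat g$ onto it does not increase the error.

\emph{Quadratic version.} Write $\theta=\mu+Cz$ with $z$ standard normal, and put $G=\nabla V(\theta)-\nabla V(\mu)$. Then
\[
\nabla P_qV(\mu+Cz')=\nabla V(\mu)+\E[G(1+z^\top z')].
\]
Replace the expectation by an average over $S$ draws. The mean squared error is at most $\E[|G|^2(1+|z|^2)]/S\le\beta^2(dn+3)v(q)/S$.

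\emph{Separable version.} Let block $i$ have mean $\mu_i$ and put $\sigma_i^2=v(q_i)$. Choose a net of mesh $\sigma_i\sqrt\delta/2$, with $O(\delta^{-d})$ points, in the ball of radius $2\sigma_i\sqrt{K/\delta}$ about $\mu_i$. Let $\pi_i$ send points of the ball to the nearest net point, and all other points to $\mu_i$. By (B), $\E|\theta_i-\pi_i(\theta_i)|^2\le\delta\sigma_i^2/2$.

The $i$th block of $\nabla P_qV$ is the $\beta$-Lipschitz function $g_i(x)=\E\nabla_iV(x,\theta_{-i})$. At each point $x$ in the range of $\pi_i$, estimate $g_i(x)$ by an average $\hat g_i(x)$ over $S=\lceil2n/\delta\rceil$ draws of $\theta_{-i}$. This estimate is unbiased and has variance at most $\beta^2v(q)/S$. The field $\hat g=(\hat g_i\circ\pi_i)_i$ then has mean squared error at most $\beta^2v(q)(\delta/2+n/S)\le\delta\beta^2v(q)$.
\end{proof}

The main proofs need three further lemmas.

\begin{lm}\label{lm:convexlike}
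Let $\mathcal R$ be a variational family on $\R^D$. Let $\mathcal C\subset\V_D$ be a convex set of potentials, each of which has a unique optimum in $\mathcal R$. For all $q_0,q_1\in\mathcal R$ and $s\in(0,1)$ there is a single $q\in\mathcal R$ with
\[
F_V(q)\le(1-s)F_V(q_0)+sF_V(q_1)\qquad\text{for all }V\in\mathcal C .
\]
If $\mathcal C=\V_D$, then $q\cx(1-s)q_0+sq_1$ and $\Ent(q)\ge(1-s)\Ent(q_0)+s\,\Ent(q_1)$.
\end{lm}
\begin{proof}
Put $G_V(q)=F_V(q)-(1-s)F_V(q_0)-sF_V(q_1)$, which is affine in $V$. The sets $\{G_V\le0\}$ are compact. By the finite intersection property, we may assume that $\mathcal C$ is the convex hull of finitely many potentials.

The function $\phi(V)=\min_{\mathcal R}G_V$ is nonpositive, because $G_V(q_0)$ and $G_V(q_1)$ have weighted mean zero. It is upper semicontinuous in the mixing weights, so it has a maximizer $V^*$. Let $q^*$ be the optimum for $V^*$.

Fix $V\in\mathcal C$, and let $q^t$ be the optimum for $(1-t)V^*+tV$, where $0<t<1$. Maximality of $V^*$ gives
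\[
(1-t)G_{V^*}(q^t)+tG_V(q^t)\le\phi(V^*).
\]
Since $G_{V^*}(q^t)\ge\phi(V^*)$, we get $G_V(q^t)\le\phi(V^*)\le0$. So the $q^t$ lie in a compact set. Since $G_V(q^t)\ge\phi(V)$, we also get $\limsup_{t\to0}G_{V^*}(q^t)\le\phi(V^*)$. By uniqueness, $q^t\to q^*$ as $t\to0$. Lower semicontinuity gives $G_V(q^*)\le0$, and $q^*$ does not depend on $V$.

Now let $\mathcal C=\V_D$ and replace $V$ by $tV$. Letting $t\to0$ gives the entropy bound. Letting $t\to\infty$ gives $\E_qV\le(1-s)\E_{q_0}V+s\E_{q_1}V$. This extends to a convex Lipschitz $f$ by taking for $V$ a Moreau envelope of $f$ plus $\eps|\cdot|^2$. It extends to all convex functions by monotone convergence.
\end{proof}

\begin{lm}\label{lm:zol}
For laws $\rho,\rho'$ on $\R^D$ with finite second moments,
\[
\sup_{B\in\V_D[-1,1]}(\E_\rho B-\E_{\rho'}B)\ge\tfrac14W_2^2(\rho,\rho').
\]
\end{lm}
\begin{proof}
By Kantorovich duality, the right side is the supremum of $\E_\rho u-\E_{\rho'}u'$ over bounded continuous $u,u'$ with $u(x)-u'(y)\le\frac14|x-y|^2$. Given such a pair, put
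\[
f(z)=\tfrac12|z|^2+\sup_x\{u(x)-\tfrac12|x-z|^2\},\qquad g(z)=\tfrac12|z|^2+\inf_y\{u'(y)+\tfrac12|y-z|^2\}.
\]
Then $f$ is convex, $f\le g$, and $g(z+w)+g(z-w)\le2g(z)+2|w|^2$.

Let $\check g\ge f$ be the largest convex minorant of $g$. For each $w$, the function $z\mapsto\frac12(\check g(z+w)+\check g(z-w))-|w|^2$ is a convex minorant of $g$, so it is at most $\check g$. Hence $\check g\in\V[0,2]$. The function $B=\check g-\frac12|\cdot|^2$ lies in $\V[-1,1]$ and satisfies $u\le B\le u'$.
\end{proof}

\begin{lm}\label{lm:label}
Let $\theta_1,\dots,\theta_N$ be independent, and let $J\in\{0,1\}$ be defined on the same space, with $\mathbb P(J=1)=s$. Let $\tau_j$ be the total variation distance between the conditional laws of $\theta_j$ given $J=0$ and given $J=1$. Then $\sum_j\tau_j^2\le1/(4s(1-s))$.
\end{lm}
\begin{proof}
The variables $t_j=\E[J|\theta_j]-s$ are orthogonal and $\E[(J-s)t_j]=\E t_j^2$. Bessel's inequality gives $\sum_j\E t_j^2\le s(1-s)$. By Bayes' rule, $\tau_j=\E|t_j|/(2s(1-s))$.
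\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
(i) Put $q_0=q_V$, take any $q_1\in\Q^n$, and let $\Delta=F_V(q_1)-F_V(q_0)$. Consider $N$ copies $\theta_1,\dots,\theta_N\in\R^{dn}$ of the whole parameter vector. The potentials
\[
\sum_{j=1}^NV(\theta_j)+\gamma B(\theta_1,\dots,\theta_N),\qquad B\in\V_{dnN}[-1,1],
\]
form a convex subset of $\V[\alpha-\gamma,\beta+\gamma]$. Apply Lemma \ref{lm:convexlike} to them, with the family $\Q^{nN}$, the endpoints $q_0^{\otimes N}$ and $q_1^{\otimes N}$, and $s=\frac12$. We obtain $\rho=\rho_1\otimes\cdots\otimes\rho_N$ with $\rho_j\in\Q^n$ such that, for all $B$,
\[
\sum_jF_V(\rho_j)+\gamma\E_\rho B\le NF_V(q_0)+\frac{N\Delta}2+\gamma\E_{\bar\rho}B,\qquad \bar\rho=\tfrac12\big(q_0^{\otimes N}+q_1^{\otimes N}\big).
\]
Since $F_V(\rho_j)\ge F_V(q_0)$, Lemma \ref{lm:zol} yields
\begin{equation}\label{eq:close}
\gamma W_2^2(\rho,\bar\rho)\le2N\Delta .
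\end{equation}

We now show that a product measure cannot be close to the mixture $\bar\rho$. Let $(\theta,Y)$ be an optimal coupling of $\rho$ and $\bar\rho$. Adjoin a fair bit $J$ such that $Y\sim q_k^{\otimes N}$ given $J=k$. Let $\rho_{j,k}$ be the law of $\theta_j$ given $J=k$.

For $\Lambda>0$, let $W^\Lambda$ be the quadratic Wasserstein distance for the metric $\min(|x-y|,\Lambda)$. With $\tau_j$ as in Lemma \ref{lm:label}, we have $W^\Lambda(\rho_{j,0},\rho_{j,1})\le\Lambda\sqrt{\tau_j}$. The triangle inequality gives
\[
\E|\theta_j-Y_j|^2\ge\tfrac12W^\Lambda(\rho_{j,0},q_0)^2+\tfrac12W^\Lambda(\rho_{j,1},q_1)^2\ge\tfrac14\big(W^\Lambda(q_0,q_1)-\Lambda\sqrt{\tau_j}\big)_+^2 .
\]
By Lemma \ref{lm:label}, all but $\sqrt N$ of the indices have $\tau_j\le N^{-1/4}$. Sum over $j$, use \eqref{eq:close} and let $N\to\infty$. This gives $\Delta\ge\frac\gamma8W^\Lambda(q_0,q_1)^2$. Finally, $W^\Lambda\uparrow W_2$ as $\Lambda\to\infty$, by weak compactness of the set of couplings.

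\smallskip
(ii) Put $q=q_Q$, $r=\|V-Q\|_q$ and $V_t=Q+t(V-Q)$. The function $\phi(t)=F_{V_t}(q)-F^*_{V_t}$ is a finite supremum of affine functions on $[0,1]$. It is therefore convex and continuous, and $\phi(0)=0$. Let $q^t=q_{V_t}$ and $w_t=W_2(q,q^t)$. Wherever $\phi$ is differentiable, \eqref{eq:taylor} and (i) give
\[
\phi'(t)=\E_q(V-Q)-\E_{q^t}(V-Q)\le rw_t+\frac\beta2w_t^2\le\frac{r^2}{2\beta}+\beta w_t^2\le\frac{r^2}{2\beta}+\frac{2\beta}\nu\phi(t).
\]
By Gronwall's inequality, $\phi(1)\le r^2e^{2\beta/\nu}/(2\beta)=r^2/(2\nu')$.

\smallskip
(iii) From here on we use only (i), (ii), $\nu\le\alpha$ and $\nu'\le\beta$. Put
\[
r_t=\|V-Q_t\|_{q_t},\qquad e_t=\|V-\widehat P_t\|_{q_t},\qquad w=W_2(q_t,q_{t+1}),
\]
and write $[f]=f(q_{t+1})-f(q_t)$. Part (i), applied to $Q_t$ and to $Q_{t+1}$, gives $[F_{Q_t}]\ge\frac\nu2w^2$ and $[F_{Q_{t+1}}]\le-\frac\nu2w^2$. Since $F_{\widehat P_t}=\eta^{-1}F_{Q_{t+1}}-(\eta^{-1}-1)F_{Q_t}$ and $\eta=\nu/\beta$, it follows that $[F_{\widehat P_t}]\le-(\beta-\frac\nu2)w^2$.

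Apply \eqref{eq:taylor} to $V-\widehat P_t$, with $L=\beta-\alpha$. We get
\begin{equation}\label{eq:descent}
[F_V]\le-\Big(\beta-\frac\nu2\Big)w^2+e_tw+\frac{\beta-\alpha}2w^2\le-\frac\beta4w^2+\frac{e_t^2}\beta .
\end{equation}
The second bound in \eqref{eq:taylor} gives $r_{t+1}\le(1-\eta)r_t+\eta(e_t+\beta w/\eta)$. By convexity of the square,
\begin{equation}\label{eq:resid}
r_{t+1}^2\le(1-\eta)r_t^2+2\eta e_t^2+2\beta^2w^2/\eta .
\end{equation}
Let $\Phi_t=F_V(q_t)-F_V^*+\frac\eta{8\beta}r_t^2$. By (ii), $\Phi_t\le\frac5{8\nu'}r_t^2$. When \eqref{eq:descent} and \eqref{eq:resid} are combined, the terms in $w^2$ cancel and
\[
\Phi_{t+1}\le\Phi_t-\frac{\eta^2}{8\beta}r_t^2+\frac5{4\beta}e_t^2\le(1-\omega)\Phi_t+\frac5{4\beta}e_t^2 .
\]
By (i), $v(q_t)\le2v(q_V)+2W_2^2(q_t,q_V)\le2v(q_V)+4\Phi_t/\nu$. So \eqref{eq:acc} and the bound on $\delta$ give
\[
\E\Phi_{t+1}\le(1-\omega/2)\E\Phi_t+\tfrac52\beta\delta\,v(q_V).
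\]
Iterating proves (iii).

\smallskip
(iv) Take $Q_0=\frac\beta2|\theta|^2$. Then $q_0$ is the $n$th power of a fixed member of $\Q$, and
\[
r_0\le|\nabla V(0)|+\beta(\E_{q_0}|\theta|^2)^{1/2}=O(\sqrt n).
\]
By (i) and (ii), $v(q_V)\le2v(q_0)+2r_0^2/(\nu\nu')=O(n)$. Choose $\delta$ to be a small multiple of $\eps/n$ and $T$ a large multiple of $\log(n/\eps)$. Then apply (iii) and Lemma \ref{lm:MC}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
There are $m$ and $V_0\in\V_{dm}[\alpha,\beta]$ with two distinct optima $q_+,q_-\in\Q^m$. Some function in $C_c^\infty$ has different means under $q_+$ and $q_-$. An affine function of it gives a smooth $\psi$ with $\E_{q_\pm}\psi=\pm1$ such that $\psi$, $\nabla\psi$ and $\nabla^2\psi$ are bounded by some constant $M$.

Let $N=\lfloor n/m\rfloor$. Group the blocks into $\theta_1,\dots,\theta_N\in\R^{dm}$ and a remainder $\theta'$, and put $\bar V=\sum_jV_0(\theta_j)+\frac\alpha2|\theta'|^2$. Fix a smooth $g:\R\to[0,1]$ that equals $0$ on $(-\infty,\frac14]$ and $1$ on $[\frac34,\infty)$. For $x\in\{\pm1\}^N$ define
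\[
\Psi_x(\theta)=\frac1N\sum_jx_j\psi(\theta_j),\qquad V_x=\bar V-aNg(\Psi_x).
\]
The Hessian of $Ng(\Psi_x)$ is
\[
g'(\Psi_x)\,\mathrm{diag}\big(x_j\nabla^2\psi(\theta_j)\big)+g''(\Psi_x)\,uu^\top/N,\qquad u=(x_j\nabla\psi(\theta_j))_j .
\]
As $|u|^2\le NM^2$, it is bounded uniformly in $N$, $x$ and $\theta$. We may thus fix $a>0$, independent of $n$, such that every $V_x$ lies in $\V[\alpha-\gamma,\beta+\gamma]$. Also $|\nabla V_x(0)|=O(\sqrt n)$.

The law $\bigotimes_jq_{x_j}$, completed by an optimum for $\theta'$, minimizes $F_{\bar V}$. Under this law $\Psi_x$ has mean $1$ and variance at most $M^2/N$. By Chebyshev's inequality, for large $N$,
\[
F^*_{V_x}\le F^*_{\bar V}-\tfrac34aN .
\]

Now draw $x$ uniformly. For each fixed $\theta$, Hoeffding's inequality gives $\mathbb P(\Psi_x(\theta)\ge\frac14)\le p:=e^{-N/(32M^2)}$. Outside this event, $V_x=\bar V$ near $\theta$.

Fix the internal randomness of an algorithm that makes at most $T$ queries, and let $\bar q$ be its output on $\bar V$. With probability at least $1-Tp$, it receives the same answers on $V_x$ and again outputs $\bar q$. On that event its excess over $F^*_{V_x}$ is at least $aN(\frac34-\E_{\bar q}\,g(\Psi_x))$. Off that event the excess is nonnegative. Since $\bar q$ does not depend on $x$, the average of $\E_{\bar q}\,g(\Psi_x)$ over $x$ is at most $p$. The average error is therefore at least
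\[
aN\big(\tfrac34(1-Tp)-p\big),
\]
which is at least $aN/4$ when $Tp\le\frac12$ and $p\le\frac18$. Averaging over the internal randomness and choosing a worst $x$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:BM}]
\emph{Sufficiency.} Independent products preserve the convex order, and entropy is additive. So $\Q^n$ satisfies Definition \ref{def:BM} with product couplings.

For a Gaussian family the coupling may also be taken jointly Gaussian. Indeed, write $X_s=(1-s)X_0+sX_1$. The relation $q_s\cx\mathrm{Law}(X_s)$ implies equal means and $\Cov(q_s)\preceq\Cov(X_s)$. Between Gaussians these two conditions imply the convex order, so we may replace $(X_0,X_1)$ by the Gaussian pair with the same first two moments. In both versions, therefore, the coupling can be chosen admissible.

Let $U,V\in\V_{dn}[\alpha,\beta]$. Let $q_0$ be any minimizer of $F_U$, let $q_1\in\Q^n$, and let $s<\alpha/\beta$. We have
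\[
F_U(q_0)\le F_U(q_s)\le\E U(X_s)-(1-s)\Ent(q_0)-s\,\Ent(q_1).
\]
Expanding $U$ at $X_0$ and dividing by $s$ gives
\[
\Ent(q_1)-\Ent(q_0)\le\E\langle\nabla U(X_0),X_1-X_0\rangle+\tfrac{\beta s}2\E|X_1-X_0|^2 .
\]
Together with strong convexity of $V$, this yields
\[
F_V(q_1)-F_V(q_0)\ge\E\langle\nabla(V-U)(X_0),X_1-X_0\rangle+\tfrac{\alpha-\beta s}2\E|X_1-X_0|^2 .
\]
For $V=U$, the right side is at least $\frac{\alpha-\beta s}2W_2^2(q_0,q_1)$. In general, by \eqref{eq:inner}, it is at least $-\|V-U\|^2_{q_0}/(2(\alpha-\beta s))$. Letting $s\to0$ proves uniqueness, and proves (i) and (ii) with $\nu=\nu'=\alpha$. Parts (iii) and (iv) follow as before.

\smallskip
\emph{Necessity.} Fix $q_0,q_1\in\Q$ and $s\in(0,1)$, and put $\bar h=(1-s)\Ent(q_0)+s\,\Ent(q_1)$. Lemma \ref{lm:convexlike}, applied to $\Q^N$ and $\V_{dN}$, gives $\rho_1,\dots,\rho_N\in\Q$ with
\[
\rho_1\otimes\cdots\otimes\rho_N\cx(1-s)q_0^{\otimes N}+sq_1^{\otimes N},\qquad \frac1N\sum_j\Ent(\rho_j)\ge\bar h .
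\]
Strassen's theorem (1965) states that if $\rho\cx\rho'$, then there are $\theta\sim\rho$ and $Y\sim\rho'$ with $\E[Y|\theta]=\theta$. Take such a pair for the two laws above. Adjoin $J$ with $\mathbb P(J=1)=s$ and $Y\sim q_k^{\otimes N}$ given $J=k$.

Then $\E[Y_j|\theta_j]=\theta_j$, and $Y_j\sim q_k$ given $J=k$. In particular the second moments of the $\rho_j$, and hence their entropies, are bounded above uniformly in $j$ and $N$.

Choose $j=j(N)$ to maximize $\Ent(\rho_j)-\sqrt N\tau_j^2$. By Lemma \ref{lm:label}, the maximum is at least the average, which is at least $\bar h-O(N^{-1/2})$. Hence $\liminf_N\Ent(\rho_j)\ge\bar h$ and $\tau_j\to0$.

Along a subsequence, $(\theta_j,Y_j,J)$ converges in law to a triple $(Z,Y',J')$. By (A), the law $q_s$ of $Z$ belongs to $\Q$, and $\Ent(q_s)\ge\bar h$. Since $\tau_j\to0$, the variable $Z$ is independent of $J'$. We still have $Y'\sim q_k$ given $J'=k$. Uniform integrability gives $\E[Y'|Z]=Z$.

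Given $Z$, draw $X_k$ from the conditional law of $Y'$ given $Z$ and $J'=k$, for $k=0,1$. Because $Z$ and $J'$ are independent, $X_k\sim q_k$ and
\[
\E[(1-s)X_0+sX_1\,|\,Z]=\E[Y'|Z]=Z .
\]
Jensen's inequality gives $q_s\cx\mathrm{Law}((1-s)X_0+sX_1)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:gauss}]
All the conditions are invariant under affine changes of variables. The implication (a)$\Rightarrow$(b) is part of Theorem \ref{thm:BM}.

\smallskip
(b)$\Rightarrow$(d). Lemma \ref{lm:convexlike} gives $\lambda_s\in\M$ with the required determinant and with $q_{\lambda_s}\cx(1-s)q_{\lambda_0}+sq_{\lambda_1}$. Linear test functions identify $\mu_s$.

Fix $u\ne0$, and let $m_k$ and $\sigma_k$ be the mean and standard deviation of $u^\top\theta$ under $q_{\lambda_k}$. Put $\bar\sigma=(1-s)\sigma_0+s\sigma_1$. If $\sigma_0=\sigma_1$, test with $e^{tu^\top\theta}$ and let $t\to\infty$ to get $\sigma_s\le\bar\sigma$.

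Otherwise there are $c$ and $t$ with $c=m_0+t\sigma_0=m_1+t\sigma_1$, and so $c=m_s+t\bar\sigma$. Test with $(u^\top\theta-c)_+$. For standard normal $z$ this gives
\[
\E(\sigma_sz-t\bar\sigma)_+\le\bar\sigma\,\E(z-t)_+=\E(\bar\sigma z-t\bar\sigma)_+ .
\]
The left side is strictly increasing in $\sigma_s$, so again $\sigma_s\le\bar\sigma$.

\smallskip
(d)$\Rightarrow$(a). We need a Gaussian coupling with $\Sigma_s\preceq\Cov(X_s)$. The possible cross-covariances form a compact convex set, on which $\Cov(X_s)$ is affine. By separation, it suffices to find, for each $H\succ0$, a coupling with $\tr(H\Sigma_s)\le\tr(H\Cov(X_s))$. After a linear change of variables, $H=I$.

Let $S\succ0$ solve $S\Sigma_0S=\Sigma_1$, and couple by $X_1-\mu_1=S(X_0-\mu_0)$. If $u$ is an eigenvector of $S$, then $u^\top X_0$ and $u^\top X_1$ have correlation one. So $u^\top X_s$ has standard deviation $(1-s)|\Sigma_0^{1/2}u|+s|\Sigma_1^{1/2}u|\ge|\Sigma_s^{1/2}u|$. Sum the squares over an orthonormal eigenbasis.

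\smallskip
(a)$\Rightarrow$(c). The interpolants satisfy $F_V(\lambda_s)\le(1-s)F_V(\lambda_0)+sF_V(\lambda_1)$. They also satisfy
\begin{equation}\label{eq:loewner}
\Sigma_s\preceq(1-s)\Sigma_0+s\Sigma_1,\qquad\log\det\Sigma_s\ge(1-s)\log\det\Sigma_0+s\log\det\Sigma_1 .
\end{equation}
The first bound makes each eigenvalue of $\Sigma_0^{-1}\Sigma_s$ at most $1+O(s)$. The second then makes each at least $1-O(s)$. So $\lambda_s=\lambda_0+O(s)$, and a local minimizer $\lambda_0$ must have $F_V(\lambda_0)\le F_V(\lambda_1)$.

\smallskip
(c)$\Rightarrow$(b). Suppose that $V$ has two optima $q_0\ne q_1$, with parameters $\lambda_0$ and $\lambda_1$. The ratio $q_1/q_0$ is the exponential of a nonconstant polynomial, so it is not a polynomial. By linear independence there is $W\in C_c^\infty$ such that $\E_{q_0}[Wf]=0$ for all polynomials $f$ of degree at most four, and $\E_{q_1}W=-\KL(q_1\|q_0)-1$.

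The function $\lambda\mapsto\E_{q_\lambda}W$ vanishes at $\lambda_0$ together with its first and second derivatives. Hence $G(\lambda)=\KL(q_\lambda\|q_0)+\E_{q_\lambda}W$ has a strict local minimum $0$ at $\lambda_0$, while $G(\lambda_1)=-1$. For small $\eps>0$,
\[
V'=\frac{V+\eps(W-\log q_0)}{1+\eps}\in\V_d,\qquad F_{V'}=\frac{F_V+\eps G}{1+\eps}.
\]
So $\lambda_0$ is a strict local minimizer of $F_{V'}$ in $\M$ that is not global.

\smallskip
Now let $\M$ be a connected manifold containing $(0,I)$. For $b\in\R^d$ and $H\succ0$ define
\[
\ell(\mu,\Sigma)=2b^\top\mu+2\tr(H\Sigma H)^{1/2}-2\tr H-\log\det\Sigma,
\]
so that $\ell(0,I)=0$. Its second derivative at $(0,I)$ along a curve is the left side of \eqref{eq:curv}. To see this, put $\Gamma=(H\Sigma H)^{1/2}$ and differentiate $\Gamma^2=H\Sigma H$ twice. In the eigenbasis of $H$ this gives
\[
\dot\Gamma_{ij}=\frac{h_ih_j}{h_i+h_j}\dot\Sigma_{ij},\qquad
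2\tr\ddot\Gamma=\tr(H\ddot\Sigma)-2\tr(H^{-1}\dot\Gamma^2)=\tr(H\ddot\Sigma)-\sum_{i,j}\frac{h_ih_j}{h_i+h_j}\dot\Sigma_{ij}^2 .
\]
The second derivative of $-\log\det\Sigma$ is $\tr\dot\Sigma^2-\tr\ddot\Sigma$.

We also use the following fact. Among couplings of $z\sim N(0,I)$ and $X\sim N(\mu,\Sigma)$, the maximum of $\E[z^\top HX]$ is $\tr(H\Sigma H)^{1/2}$, and a Gaussian coupling attains it.

\smallskip
(a)$\Rightarrow$(e). Let $(b,H)$ satisfy \eqref{eq:normal}, and take $\lambda_0=(0,I)$ and any $\lambda_1\in\M$. Since $\lambda_s=\lambda_0+O(s)$, the quotients $(\lambda_s-\lambda_0)/s$ converge, along some sequence $s\to0$, to a tangent vector $(\mu_1,A)$. By \eqref{eq:loewner}, $\tr A\ge\log\det\Sigma_1$. From $\Sigma_s\preceq\Cov(X_s)$ we get
\[
\tr(H\Sigma_s)\le(1-s)^2\tr H+s^2\tr(H\Sigma_1)+2s(1-s)\tr(H\Sigma_1H)^{1/2},
\]
and so $\tr(HA)\le2\tr(H\Sigma_1H)^{1/2}-2\tr H$. Therefore
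\[
\ell(\lambda_1)\ge2b^\top\mu_1+\tr\big((H-I)A\big)=0 .
\]
So $\lambda_0$ minimizes $\ell$ on $\M$, which implies \eqref{eq:curv}.

\smallskip
(e)$\Rightarrow$(f). Let $\lambda_0=(0,I)$ be a stationary point of $F_V$ on $\M$, and put $q_0=q_{\lambda_0}$. For small $\eps>0$ we can write $V=-\eps\log q_0+(1-\eps)V'$ with $V'\in\V_d$. Then $F_V=\eps\KL(\cdot\|q_0)+(1-\eps)F_{V'}$, and $\lambda_0$ is stationary for $F_{V'}$ as well.

Put $b=\E_{q_0}\nabla V'$ and $H=\E_{q_0}\nabla^2V'$. The derivative of $2F_{V'}$ in the direction $(a,A)$ is the left side of \eqref{eq:normal}, so \eqref{eq:normal} holds. For any Gaussian coupling, convexity of $V'$ and Stein's identity give
\[
\E V'(X)-\E V'(z)\ge\E\langle b+Hz,X-z\rangle .
\]
Maximizing over couplings gives $2(F_{V'}(\lambda)-F_{V'}(\lambda_0))\ge\ell(\lambda)$, with equality at $\lambda_0$. By (e), the Hessian of $F_{V'}|_\M$ at $\lambda_0$ is positive semidefinite. The KL term makes the Hessian of $F_V|_\M$ positive definite.

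Thus every stationary point is a nondegenerate local minimizer. The sublevel sets are compact, so every trajectory of the flow converges to one of these points. Their basins are open, disjoint and cover the connected manifold $\M$. There is therefore exactly one, and it is the global minimizer.

Finally, (f)$\Rightarrow$(c) holds because local minimizers are equilibria of the flow.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:ex}]
Write $E_{ij}=e_ie_j^\top+e_je_i^\top$ for $i\ne j$.

\smallskip
(i) A graph with no induced four-vertex path or cycle is the comparability graph of a rooted forest (see Golumbic, 1978). Order the vertices so that ancestors come first. Let $\mathcal A$ be the algebra of lower triangular matrices $C$ with $C_{ij}=0$ unless $j$ is $i$ or an ancestor of $i$.

The ancestors of a vertex form a clique, so Cholesky elimination from the leaves creates no fill. Hence $\Sigma^{-1}$ has the pattern of $G$ if and only if $\Sigma^{-1}=T^\top T$ for some $T\in\mathcal A$ with positive diagonal. Equivalently, $\Sigma=CC^\top$ with $C=T^{-1}\in\mathcal A$ of positive diagonal. These factors form a convex set on which $\log\det$ is concave. The coupling $X_k=\mu_k+C_kz$ shows that the family is BM.

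Conversely, suppose that $12$, $23$ and $34$ are edges while $13$ and $24$ are not. Put
\[
Y=E_{12}-E_{23}+E_{34},\qquad H=I+\tfrac78(E_{13}+E_{24}),\qquad b=0 .
\]
Then \eqref{eq:normal} holds at $(0,I)$. The curve $\Sigma_t=(I+tY)^{-1}$ has $\dot\Sigma=-Y$ and $\ddot\Sigma=2Y^2$. The left side of \eqref{eq:curv} is at most $2\tr((H-I)Y^2)+\tr Y^2=-7+6<0$.

\smallskip
(ii) Let $\Sigma$ range over the positive definite matrices in a linear space $\mathbb L$. After the change of variables in (e), we have $I\in\mathbb L$. Condition \eqref{eq:normal} says that $b=0$ and $H-I\perp\mathbb L$, and in particular $\tr H=d$. As $\ddot\Sigma\in\mathbb L$, inequality \eqref{eq:curv} becomes
\begin{equation}\label{eq:lin}
\sum_{i,j}\Big(1-\frac{h_ih_j}{h_i+h_j}\Big)A_{ij}^2\ge0\qquad(A\in\mathbb L),
\end{equation}
with entries taken in the eigenbasis of $H$.

Let $d\le4$. For $i\ne j$ we have $h_ih_j/(h_i+h_j)\le(h_i+h_j)/4\le1$. It remains to prove that $\sum_i(2-h_i)x_i^2\ge0$, where $x_i=A_{ii}$ and $\sum_i(h_i-1)x_i=0$. This is clear unless some eigenvalue exceeds $2$, say $h_1=2+t$ with $t>0$. The remaining eigenvalues, at most three in number, then sum to at most $2-t$. By convexity, $\sum_{i>1}(2-h_i)^{-1}\le1/t+1$. Since $|1-h_i|\le1$ for $i>1$, the Cauchy--Schwarz inequality gives
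\[
(1+t)^2x_1^2=\Big(\sum_{i>1}(1-h_i)x_i\Big)^2\le\frac{1+t}t\sum_{i>1}(2-h_i)x_i^2 .
\]
So $\sum_{i>1}(2-h_i)x_i^2\ge tx_1^2$, as required.

For Toeplitz matrices with $d\ge5$, work at $\Sigma=I$. Take a diagonal $H\succ0$ of trace $d$ with $h_1=h_d>2$. Then $H-I\perp\mathbb L$, and $A=E_{1d}\in\mathbb L$ violates \eqref{eq:lin}. So $\kappa_c<\infty$.

To see that $\kappa_c>1$, note that $\Q^n$ is again a linear family. Let $V\in\V_{dn}[1,\kappa]$ have a stationary point $q$ with covariance $\Sigma$, and put $H=\E_q\nabla^2V$. Each diagonal block $\Sigma_i$ minimizes the strictly convex function $\tr(H_{ii}\Sigma_i)-\log\det\Sigma_i$ over the Toeplitz cone. This minimizer depends continuously on $H_{ii}$ and equals $I$ when $H_{ii}=I$. For $\kappa$ close enough to $1$, independently of $n$, we therefore have $\Sigma^{1/2}H\Sigma^{1/2}\prec2I$. The same bound holds for the potential $V'$ in the proof of (e)$\Rightarrow$(f) when $\eps$ is small. All coefficients in \eqref{eq:lin} are then positive, and that proof gives uniqueness.

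\smallskip
(iii) Let $V=\frac12\theta^\top(I+t\mathbf 1\mathbf 1^\top)\theta$ with $t>0$. Its condition number $1+td$ can be arbitrarily close to $1$. Suppose that the optimum is unique. It is then invariant under permutations, so $\Sigma=aI+c\mathbf 1\mathbf 1^\top$.

If $c<0$, the rows of $B$ are $d$ vectors in $\R^p$ with pairwise negative inner products, which forces $d\le p+1$. If $c>0$, replacing $\Sigma$ by its diagonal lowers $F_V$, by Hadamard's inequality. So $c=0$, and optimizing the scale gives $a=1/(1+t)$. Now add $\eps uu^\top$ to $\Sigma$, for a unit vector $u\perp\mathbf 1$. This stays in the family and changes $2F_V$ by $-t\eps+O(\eps^2)$, a contradiction.

\smallskip
(iv) Let $\M_0$ be the set of covariances of the centred members. Write an arbitrary $A\succeq0$ as $\frac1d\sum_{k=1}^da_ka_k^\top$. Apply \eqref{eq:loewner} repeatedly to the matrices $I+\eps a_ka_k^\top\in\M_0$. This gives $\Sigma\in\M_0$ with
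\[
\Sigma\preceq I+\eps A,\qquad\log\det\Sigma\ge\eps\tr A-O(\eps^2).
\]
Since $\log\det\Sigma\le\tr(\Sigma-I)$, the positive semidefinite matrix $I+\eps A-\Sigma$ has trace $O(\eps^2)$. Thus $\Sigma=I+\eps A+O(\eps^2)$.

The semialgebraic set $Z=\{(X,\eps):\eps>0,\ I+\eps X\in\M_0\}$ has dimension $\dim\M_0+1$. We have shown that $\overline Z\setminus Z$ contains $(A,0)$ for every $A\succeq0$. Every nonempty semialgebraic set satisfies $\dim(\overline Z\setminus Z)<\dim Z$ (Bochnak, Coste and Roy, 1998, Proposition 2.8.13). Hence $\dim\M_0\ge d(d+1)/2$.
\end{proof}

\section*{References}
\begin{list}{}{\leftmargin=1.5em\itemindent=-1.5em\itemsep=0pt}\small
\item Arnese, M. and Lacker, D. (2024). Convergence of coordinate ascent variational inference for log-concave measures via optimal transport. arXiv:2404.08792.
\item Asplund, E. (1969). \v Ceby\v sev sets in Hilbert space. \emph{Trans. Amer. Math. Soc.}, 144.
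\item Bernard, P. (2010). Lasry--Lions regularization and a lemma of Ilmanen. \emph{Rend. Semin. Mat. Univ. Padova}, 124.
\item Bochnak, J., Coste, M. and Roy, M.-F. (1998). \emph{Real Algebraic Geometry}. Springer.
\item Bo\l botowski, K. and Bouchitt\'e, G. (2025). Sharp inequalities between Zolotarev and Wasserstein distances in $\mathrm P_2(\R^d)$. arXiv:2511.00232.
\item Challis, E. and Barber, D. (2013). Gaussian Kullback--Leibler approximate inference. \emph{J. Mach. Learn. Res.}, 14.
\item Diao, M., Balasubramanian, K., Chewi, S. and Salim, A. (2023). Forward-backward Gaussian variational inference via JKO in the Bures--Wasserstein space. \emph{ICML}.
\item Domke, J. (2020). Provable smoothness guarantees for black-box variational inference. \emph{ICML}.
\item Draca, D., Matsubara, T. and Tran, M.-N. (2026). Inversion-free natural gradient descent on Riemannian manifolds. arXiv:2604.02969.
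\item Drton, M. and Richardson, T. (2004). Multimodality of the likelihood in the bivariate seemingly unrelated regressions model. \emph{Biometrika}, 91.
\item Fuchs, C. and Caves, C. (1995). Mathematical techniques for quantum communication theory. \emph{Open Syst. Inf. Dyn.}, 3.
\item Golumbic, M. (1978). Trivially perfect graphs. \emph{Discrete Math.}, 24.
\item Jiang, Y., Chewi, S. and Pooladian, A.-A. (2023). Algorithms for mean-field variational inference via polyhedral optimization in the Wasserstein space. arXiv:2312.02849.
\item Jourdain, B. and Pag\`es, G. (2024). Convex comparison of Gaussian mixtures. arXiv:2410.07958.
\item Khan, M. E. and Lin, W. (2017). Conjugate-computation variational inference. \emph{AISTATS}.
\item Ko, J., Kim, K., Kim, W. C. and Gardner, J. (2024). Provably scalable black-box variational inference with structured variational families. arXiv:2401.10989.
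\item Lai, Z. and Chen, Y. (2026). Affine invariant convergence of Fisher--Rao gradient flows and their discretizations for Gaussian variational inference. arXiv:2612.16109.
\item Lambert, M., Chewi, S., Bach, F., Bonnabel, S. and Rigollet, P. (2022). Variational inference via Wasserstein gradient flows. \emph{NeurIPS}.
\item McCann, R. (1997). A convexity principle for interacting gases. \emph{Adv. Math.}, 128.
\item Nemirovski, A. and Yudin, D. (1983). \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley.
\item Nesterov, Y. (2009). Primal-dual subgradient methods for convex problems. \emph{Math. Program.}, 120.
\item Ong, V., Nott, D. and Smith, M. (2018). Gaussian variational approximation with a factor covariance structure. \emph{J. Comput. Graph. Statist.}, 27.
\item Park, J., Jang, U. and Chen, Y. (2026). Acceleration and its limits in Gaussian variational inference. arXiv:2610.21020.
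\item Salimans, T. and Knowles, D. (2013). Fixed-form variational posterior approximation through stochastic linear regression. \emph{Bayesian Anal.}, 8.
\item Sheng, S., Wu, B., Zhu, B., Chewi, S. and Pooladian, A.-A. (2025). Theory and computation for structured variational inference. arXiv:2511.09897.
\item Sly, A. (2010). Computational transition at the uniqueness threshold. \emph{FOCS}.
\item Strassen, V. (1965). The existence of probability measures with given marginals. \emph{Ann. Math. Statist.}, 36.
\item Tan, L. and Nott, D. (2018). Gaussian variational approximation with sparse precision matrices. \emph{Stat. Comput.}, 28.
\item Tran, M.-N., Nguyen, D. H. and Nguyen, D. (2019). Variational Bayes on manifolds. arXiv:1908.03097.
\item Weitz, D. (2006). Counting independent sets up to the tree threshold. \emph{STOC}.
\end{list}

\end{document}
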